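\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\Rone}{R^{\rightarrow}}
\newcommand{\Rtwo}{R^{\leftrightarrow}}

\begin{document}
\title{On the Communication Cost of Exceeding Tsirelson's Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties with unlimited shared entanglement can produce correlations beyond Tsirelson's bound only by communicating. We ask how fast the required rate grows as a correlation leaves the quantum set, and whether it matters that the receiver may answer. We consider independent inputs, binary outputs with uniform marginals, and simulation of many copies with vanishing error. At distance $d$ from the quantum set, one-way communication costs at least $d$ nats per copy, whatever the input alphabets. For fixed input distributions and correlators bounded away from $\pm1$, the one-way rate is $\Theta(d)$ as $d\to0$. Under the same conditions the interactive rate is only $\Theta(d^2\ln(1/d))$, and a single reply attains this order. For CHSH-type correlations with uniform inputs and bias $1/\sqrt2+\delta$, we find the one-way rate in closed form and show that the interactive rate is $2\delta^2\ln(1/\delta)+O(\delta^2)$. Finally, to win on average about $\sqrt{n/8}$ more of $n$ CHSH games than Tsirelson's bound allows, a single message needs $\Omega(\sqrt n)$ bits, while with a reply $\Theta(\log n)$ bits are necessary and sufficient.
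\end{abstract}

\section{Introduction}
A basic way of measuring the strength of a bipartite correlation is to count the communication needed to reproduce it. When randomness is shared for free, this count measures the violation of Bell's inequalities. When entanglement is also free, it measures the violation of Tsirelson's bounds~\cite{Tsirelson}. The second quantity tells us how far quantum devices can inflate their score in a Bell test if some signaling between them goes unnoticed.

Beigi and Gohari~\cite[Theorem 2]{BG} expressed inner and outer bounds on the entanglement-assisted one-way rate as optimizations over an auxiliary quantum register. Having no bound on its dimension, they could not evaluate these expressions even for the simplest example. Dimension bounds have since been shown to fail in related problems~\cite{AS,Stav}, so it is natural to look for arguments that do not need one.

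Let us describe this example. The inputs $x,y$ are independent uniform bits, and the outputs $a,b\in\{\pm1\}$ are uniform and satisfy $ab=(-1)^{xy}$ with probability $(1+\epsilon)/2$. This CHSH-type correlation~\cite{CHSH} is quantum for $0\le\epsilon\le1/\sqrt2$. Put $\epsilon=1/\sqrt2+\delta$. Sending $x$ in a fraction of the trials gives a rate of $O(\delta)$. The lower bound of~\cite[Appendix C]{BG} comes from a nested protocol for Information Causality~\cite{IC}. For small $\delta$ it needs depth $\Omega(1/\delta)$, and it is exponentially small in $1/\delta$.

\subsection{Communication in Bell scenarios}
Without entanglement the problem is better understood. Pironio~\cite{Pironio} found the average cost of one copy of a CHSH-type correlation. Roland and Szegedy~\cite{RS} found its amortized one-way cost, which grows quadratically from the local bound. Yassaee et al.~\cite{YGA} characterized the rates for vanishing error and any fixed number of rounds.

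With entanglement there are two general methods besides Information Causality (for which see also~\cite{MJG}). The first uses the factorization norm~\cite{LS,DKLR}. Since this norm is multiplicative~\cite{LSS}, \emph{exact} simulation by messages of fixed length needs rate $\Omega(\delta)$, for any number of rounds. The argument examines the product of all outputs, whose bias is exponentially small, so it does not survive a vanishing error. The second method applies to independent inputs. One bounds the information that each party has about the other's input, and removes it by local unitaries~\cite{JRS,CS,JPY}; see~\cite{JK} for games with communication. This tolerates errors, but it loses a square root and gives $\Omega(\delta^2)$. As far as we know, neither the one-way rate nor the interactive rate had been located between $\delta^2$ and $\delta$.

\subsection{The value of a reply}
Consider the following two problems.

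\begin{problem}
A correlation lies at a small distance $d$ from the quantum set. What is the order of the entanglement-assisted one-way rate needed to simulate it?
\end{problem}

\begin{problem}
Does this order change if Bob may reply to Alice? Does it change again if they may use any number of rounds?
\end{problem}

We answer both for independent inputs and binary outputs with uniform marginals. Such a correlation is given by its correlators $C_{xy}=\E[AB\,|\,x,y]$, and $d$ is their average absolute deviation from the nearest quantum correlators. Rates are in nats, and $h$ is the binary entropy function.

\medskip\noindent
\textbf{One message has a linear cost:}
The one-way rate is always at least $d$. No square root is lost, and the constant does not depend on the alphabets. For CHSH-type correlations with $\epsilon\ge1/\sqrt2$ the rate is exactly
\[
\ln2-h\Big(\frac{1+\sqrt{2\epsilon^2-1}}2\Big)=\sqrt2\,\delta+O(\delta^2).
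\]
This is the curve that Figure~3 of~\cite{BG} bounds from below. The optimal protocol gives Bob a noisy copy of $x$ and then uses the strategy of Lawson, Linden and Popescu~\cite{LLP} for the biased CHSH game. Our converses work with squares of linear combinations of Bob's observables, as is done for compiled games in~\cite{NZ}.

\medskip\noindent
\textbf{A reply makes the cost nearly quadratic:}
Fix the input distributions, and keep the correlators away from $\pm1$. Then the one-way rate is $\Theta(d)$, whereas one message and one reply achieve $O(d^2\ln(1/d))$. No number of rounds improves this order, so the logarithm is necessary. For CHSH-type correlations our bounds also agree in the leading constant, and the interactive rate is
\[
2\delta^2\ln(1/\delta)+O(\delta^2).
\]
The same mechanism gives an exponential gap between one and two messages for the task of playing $n$ CHSH games in parallel. Such gaps are known for problems of the pointer-jumping type~\cite{KNTZ}. Here the task is symmetric and has no sequential structure.

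\subsection{Organization of the paper}
Section~\ref{sec:not} fixes notation. Section~\ref{sec:rates} defines the two rates and reduces their study to a single copy. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:games} treats a finite number of games. The proofs of the reductions and of the general upper bounds are in the Appendix.

\section{Notations}\label{sec:not}
Quantum registers are finite dimensional and are written in boldface. The entropy $H$, the mutual information $I$ and the relative entropy $D$ use natural logarithms, so one bit costs $\ln2$. We put
\[
\kappa(t)=\ln2-h\Big(\frac{1+t}2\Big)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)},\qquad |t|\le1 .
\]
This is a convex increasing function of $t^2$.

Throughout the paper the inputs $X\sim p$ and $Y\sim q$ are \emph{independent}. They have full support on finite sets $\mathcal X,\mathcal Y$ of size at least two. We let $p_0$ be the smallest of all the numbers $p(x),q(y)$, and set $\mu=(p_0/(1-p_0))^2\le1$. For uniform bits $\mu=1$.

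A \emph{correlator} is a matrix $C\in[-1,1]^{\mathcal X\times\mathcal Y}$. It stands for the correlation
\begin{equation}\label{eq:box}
p(a,b|x,y)=\tfrac14(1+ab\,C_{xy}),\qquad a,b\in\{\pm1\}.
\end{equation}
Any outputs with $\E[AB\,|\,x,y]=C_{xy}$ take this form when both are multiplied by a shared random sign.

Let $\mQ$ be the set of matrices $Q_{xy}=\langle w_x,v_y\rangle$, where $w_x,v_y$ are real vectors of norm at most one. It is the unit ball of the factorization norm $\gamma_2$. Tsirelson's theorem~\cite{Tsirelson} says that $\mQ$ is also the set of matrices $\langle\phi|\mathsf A_x\otimes\mathsf B_y|\phi\rangle$, where $\phi$ is a pure state and $\mathsf A_x,\mathsf B_y$ are observables with outcomes $\pm1$. For a real matrix $W$ write $\langle W,C\rangle=\sum_{x,y}p(x)q(y)W_{xy}C_{xy}$. The Tsirelson bound of $W$ is
\begin{equation}\label{eq:beta}
\beta(W)=\max_{Q\in\mQ}\langle W,Q\rangle=\max_{\|v_y\|\le1}\sum_xp(x)\Big\|\sum_yq(y)W_{xy}v_y\Big\|.
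\end{equation}
We use two convex continuous measures of the distance from $\mQ$:
\begin{align}
d(C)&=\min_{Q\in\mQ}\E|C_{XY}-Q_{XY}|=\max_{|W_{xy}|\le1}\big(\langle W,C\rangle-\beta(W)\big),\label{eq:d}\\
\nu(C)&=\max\{\gamma_2(C)-1,0\}.\nonumber
\end{align}
The second equality in \eqref{eq:d} is the minimax theorem. Since $C/(1+\nu(C))\in\mQ$, we have $d(C)\le\nu(C)$.

The CHSH-type correlator is $C^\epsilon_{xy}=\epsilon(-1)^{xy}$, with uniform inputs in $\{0,1\}$. For $W_{xy}=(-1)^{xy}$ the bound $\beta(W)=1/\sqrt2$ is attained by $C^{1/\sqrt2}$. Thus for $\epsilon=1/\sqrt2+\delta$ with $\delta\ge0$ we have $d(C^\epsilon)=\delta$ and $\nu(C^\epsilon)=\sqrt2\,\delta$.

\section{Entanglement-assisted simulation rates}\label{sec:rates}
In a protocol on $n$ copies, Alice and Bob receive i.i.d.\ inputs $X^n$ and $Y^n$ and share an arbitrary state that is independent of the inputs. They take turns performing local operations and sending classical messages $M_1,\dots,M_r$ over finite alphabets. At the end they output $A^n$ and $B^n$. The \emph{cost} is $H(M_1\dots M_r)$, so a protocol that sends $\ell$ bits costs at most $\ell\ln2$. The protocol is \emph{one-way} if its only message goes from Alice to Bob. Its correlators are
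\[
C^{(i)}_{xy}=\E[A_iB_i\,|\,X_i=x,Y_i=y],\qquad \bar C=\frac1n\sum_iC^{(i)} .
\]

A rate $R$ is achievable for $C$ if there are protocols of cost at most $nR+o(n)$ for which the law of $(X^n,Y^n,A^n,B^n)$ approaches, in total variation, the i.i.d.\ law given by \eqref{eq:box}. In that case $\bar C\to C$. We denote the infimum of the achievable rates by $\Rtwo(C)$; the number of rounds may grow with $n$. Restricting to one-way protocols defines $\Rone(C)$, which is the infimum of the region $\mathcal R^q$ of~\cite{BG}.

\medskip\noindent
\textbf{Lower bounds:}
A \emph{one-way model} of $C$ consists of positive semidefinite operators $\rho_{x,\pm}$ and observables $\mathsf B_y$ on a register $\bF$. We require that $\mathsf B_y^2=I$, that $\sigma_x=\rho_{x,+}+\rho_{x,-}$ has trace one, and that
\[
C_{xy}=\tr\big[(\rho_{x,+}-\rho_{x,-})\mathsf B_y\big].
\]
Its \emph{information} is $I(X;\bF)$ for the channel $x\mapsto\sigma_x$.

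A \emph{two-way model} of $C$ consists of a pure state on $\bE\bF$, a measurement on $\bE$ with outcome $(X,A)$, and a measurement on $\bF$ with outcome $(Y,B)$. We require that $(X,Y)\sim p\times q$ and $\E[AB\,|\,x,y]=C_{xy}$. Its \emph{information} is $I(X;\bF)+I(Y;\bE)$, where in each term only one of the two measurements is performed.

\begin{lemma}\label{lem:converse}
For every protocol of cost $c$, there are two-way models of $C^{(1)},\dots,C^{(n)}$ whose informations sum to at most $c$. If the protocol is one-way, the same holds with one-way models.
\end{lemma}

The one-way statement is essentially the converse of~\cite{BG}. The two-way statement is the superposed information argument of~\cite{JRS,CS}.

\medskip\noindent
\textbf{Upper bounds:}
In a \emph{single-copy scheme}, the parties start with $X$, $Y$ and a shared pure state. In turn, each applies an isometry controlled by his or her input and sends a quantum register. Finally both measure. While the message $\bM_t$ is in transit, let $\bE_t$ and $\bF_t$ be everything that Alice and Bob hold, including their classical inputs.

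\begin{lemma}\label{lem:compress}
If a single-copy scheme produces the correlator $C$, then every rate above
\begin{equation}\label{eq:qic}
\sum_t\big[H(\bM_t|\bE_t)+H(\bM_t|\bF_t)\big]
\end{equation}
is achievable for $C$, using one classical message in place of each $\bM_t$.
\end{lemma}

The sum \eqref{eq:qic} is twice Touchette's quantum information cost, and the lemma is his compression argument~\cite{Touchette}. Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Rates beyond Tsirelson's bound}\label{sec:main}
For $z\ge1$ and $0<b\le1$ define
\[
L(z)=\int_0^\infty\frac{ds}{1+2zs+s^2},\qquad \psi(b)=\frac b2\,L(1/b),\qquad\psi(0)=0 .
\]
The function $L$ is positive, convex and decreasing. Hence $\psi$ is increasing, and it is convex because $bL(1/b)$ is a perspective of $L$. Evaluating the integral gives, for $0<b<1$,
\begin{equation}\label{eq:psi}
2\psi(b)=\frac{b^2\operatorname{arccosh}(1/b)}{\sqrt{1-b^2}}\ \ge\ b^2\ln\frac1b .
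\end{equation}
Our first main result concerns arbitrary correlators.

\begin{theorem}\label{thm:general}
Let the inputs be independent, let $C$ be a correlator, and write $d=d(C)$.
\begin{enumerate}
\item[\rm(a)] Every one-way protocol on $n$ copies costs at least $n\,d(\bar C)$. Hence
\[
\Rone(C)\ge d .
\]
No constant larger than one in front of $d$ works for all input distributions.
\item[\rm(b)] Every protocol on $n$ copies costs at least $2n\,\psi(\mu\nu(\bar C))$. Hence
\[
\Rtwo(C)\ge2\psi(\mu\nu(C))\ge\mu^2d^2\ln(1/d).
\]
\item[\rm(c)] For every $\eta>0$ there are $\Lambda,d_0>0$, depending only on $p,q,\eta$, with the following property. If $|C_{xy}|\le1-\eta$ for all $x,y$, and $0<d\le d_0$, then
\[
\Rone(C)\le\Lambda d,\qquad\Rtwo(C)\le\Lambda d^2\ln(1/d).
\]
The second bound is achieved with two messages.
\end{enumerate}
\end{theorem}

The proof of (b) also shows that $\mu\nu(C)\le1$ for every correlator, so $\psi$ is applied within its domain. The second main result sharpens these estimates in the CHSH case.

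\begin{theorem}\label{thm:chsh}
Let the inputs be independent uniform bits, and let $\epsilon=1/\sqrt2+\delta\in(1/\sqrt2,1]$.
\begin{enumerate}
\item[\rm(a)] $\Rone(C^\epsilon)=\kappa\big(\sqrt{2\epsilon^2-1}\big)$.
\item[\rm(b)] Define $\theta\in(0,\pi/8]$ by $\epsilon=\cos(\pi/4-2\theta)$. Then
\[
2\psi(\sqrt2\,\delta)\le\Rtwo(C^\epsilon)\le2h(\sin^2\theta),
\]
and the upper bound is achieved with two messages. In particular, as $\delta\to0$,
\[
\Rtwo(C^\epsilon)=2\delta^2\ln(1/\delta)+O(\delta^2).
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Example.} For $\delta=10^{-3}$ the one-way rate is about $1.42\times10^{-3}$. The interactive rate lies between $1.45\times10^{-5}$ and $1.56\times10^{-5}$.

\medskip
Part (c) of Theorem~\ref{thm:general} is proved in Appendix~\ref{app:upper}. The other statements are proved in the next four subsections.

\subsection{Proof of part (a) of Theorem~\ref{thm:general}}\label{sec:oneway}
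Since $d$ is convex and continuous, by Lemma~\ref{lem:converse} it is enough to show that every one-way model of $C$ has $I(X;\bF)\ge d(C)$.

\medskip\noindent
\textbf{Removing Alice's output:}
Fix $W$ with $|W_{xy}|\le1$, and put $G_x=\sum_yq(y)W_{xy}\mathsf B_y$. Then $\pm G_x\le|G_x|\le I$, so
\begin{equation}\label{eq:abs}
\langle W,C\rangle=\sum_xp(x)\tr\big[(\rho_{x,+}-\rho_{x,-})G_x\big]\le\sum_xp(x)\tr\big(\sigma_x|G_x|\big).
\end{equation}

\noindent
\textbf{Passing to the average state:}
Let $\sigma=\sum_xp(x)\sigma_x$. Measure the observable $|G_x|$, and let $P$ and $P'$ be the laws of its outcome $T\in[0,1]$ under $\sigma_x$ and $\sigma$. The classical variational formula for relative entropy, followed by data processing, gives
\[
\tr\big(\sigma_x|G_x|\big)=\E_PT\le D(P\|P')+\ln\E_{P'}e^T\le D(\sigma_x\|\sigma)+\ln\E_{P'}e^T .
\]
The second derivative of $u\mapsto e^{\sqrt u}$ is $e^{\sqrt u}(\sqrt u-1)/(4u^{3/2})$, so this function is concave on $[0,1]$. Jensen's inequality applied to $T^2$ therefore yields
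\[
\ln\E_{P'}e^T\le\sqrt{\E_{P'}T^2}=\sqrt{\tr(\sigma G_x^2)}=\Big\|\sum_yq(y)W_{xy}v_y\Big\| .
\]
Here $v_y=\mathsf B_y\sigma^{1/2}$ is a unit vector for the real inner product $\operatorname{Re}\tr(v^\dagger v')$, and it does not depend on $x$. Averaging over $x$ and using \eqref{eq:beta}, we obtain
\[
\langle W,C\rangle\le I(X;\bF)+\beta(W).
\]
By \eqref{eq:d} this is the required bound.

\medskip\noindent
\textbf{Sharpness of the constant:}
Let $X$ be a uniform bit, let $Y$ be a bit with $q(1)=s$, and let $W_{xy}=(-1)^{xy}$. Put
\[
\beta_s=\sqrt{(1-s)^2+s^2},\qquad g_x=(1-s)v_0+(-1)^xs\,v_1 .
\]
For vectors $v_y$ of norm at most one we have $\|g_0\|^2+\|g_1\|^2\le2\beta_s^2$. Hence $\beta(W)\le\beta_s$.

Let $U$ be a bit with $p(u|x)=(1+(-1)^{x+u}t)/2$, where $0\le t\le1$. Alice prepares $\sum_u\sqrt{p(u|x)}\ket u\ket u$ and sends one of the two registers. For this message \eqref{eq:qic} equals $-H(U|X)+H(U)=\kappa(t)$. Both parties now read $u$ and choose unit vectors with
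\begin{equation}\label{eq:angle}
\langle v_0,v_1\rangle=\frac{(-1)^u\beta_s^2\,t}{s(1-s)(1+t^2)},\qquad\text{so that}\qquad
\|g_x\|=\beta_s\,\frac{1+(-1)^{x+u}t}{\sqrt{1+t^2}} .
\end{equation}
This is possible for small $t$, and for every $t\in[0,1]$ if $s=1/2$. They use the quantum strategy with these vectors and $w_x=g_x/\|g_x\|$, taking $w_x=0$ if $g_x=0$. For each $x$,
\begin{equation}\label{eq:hint}
\sum_up(u|x)\|g_x\|=\beta_s\sqrt{1+t^2}.
\end{equation}
The resulting correlator thus has $d(C)\ge\beta_s(\sqrt{1+t^2}-1)$, while $\Rone(C)\le\kappa(t)$ by Lemma~\ref{lem:compress}. The second bound divided by the first tends to $1/\beta_s$ as $t\to0$, and $\beta_s\to1$ as $s\to0$. \qed

\subsection{Proof of part (b) of Theorem~\ref{thm:general}}
We show that every two-way model of $C$ has information at least $2\psi(\mu\nu(C))$. This is a convex continuous function of $C$, so Lemma~\ref{lem:converse} then gives the bounds on the cost and on the rate. The last inequality in (b) follows from $\nu\ge d$, $\mu\le1$ and \eqref{eq:psi}.

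\medskip\noindent
\textbf{The correlator as an inner product:}
Write the state of the model as $\sum_j\sqrt{\lambda_j}\ket j\ket j$ with $\lambda_j>0$, and let $\sigma=\operatorname{diag}(\lambda_j)$. Let $P_{x,a}$ and $P'_{y,b}$ be the two POVMs, compressed to the supports of the reduced states. Define
\[
\rho_{x,a}=\frac{\sigma^{1/2}P_{x,a}^T\sigma^{1/2}}{p(x)},\qquad
\rho'_{y,b}=\frac{\sigma^{1/2}P'_{y,b}\,\sigma^{1/2}}{q(y)},\qquad
\sigma_x=\sum_a\rho_{x,a},\qquad\sigma'_y=\sum_b\rho'_{y,b}.
\]
Then $\sigma_x$ is the state of $\bF$ given $x$, and $\sigma'_y$ is the transpose of the state of $\bE$ given $y$. Both ensembles average to $\sigma$, and their Holevo informations are $I(X;\bF)$ and $I(Y;\bE)$.

On Hermitian matrices consider the real inner product
\[
\langle K,K'\rangle_\sigma=\tr\big(K\sigma^{-1/2}K'\sigma^{-1/2}\big).
\]
The probability of $(x,a,y,b)$ is $\tr(\sigma^{1/2}P_{x,a}^T\sigma^{1/2}P'_{y,b})=p(x)q(y)\langle\rho_{x,a},\rho'_{y,b}\rangle_\sigma$. As the inputs are independent, it follows that
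\[
C_{xy}=\big\langle\rho_{x,+}-\rho_{x,-},\ \rho'_{y,+}-\rho'_{y,-}\big\rangle_\sigma .
\]
Positive semidefinite matrices have nonnegative inner product, and $\langle K,\sigma\rangle_\sigma=\tr K$. Therefore
\[
\|\rho_{x,+}-\rho_{x,-}\|_\sigma^2\le\|\sigma_x\|_\sigma^2=1+\|\sigma_x-\sigma\|_\sigma^2,
\]
and likewise for the primed operators. With $\chi=\max_x\|\sigma_x-\sigma\|_\sigma^2$ and $\chi'=\max_y\|\sigma'_y-\sigma\|_\sigma^2$, we get $\gamma_2(C)\le\sqrt{(1+\chi)(1+\chi')}$. Hence
\begin{equation}\label{eq:nu}
\nu(C)\le\tfrac12(\chi+\chi').
\end{equation}

\noindent
\textbf{From the norm to mutual information:}
The next lemma is the source of the logarithm. Its proof compares three of Petz's monotone metrics~\cite{Petz}.

\begin{lemma}\label{lem:psi}
Let $\sigma$ be a positive definite state, and let $V$ be a uniform sign encoded in a register $\bF$ by states $\sigma\pm K$. Then $b=\|K\|_\sigma^2$ satisfies $b\le1$ and $I(V;\bF)\ge\psi(b)$.
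\end{lemma}

\begin{proof}
We may assume $K\ne0$. For $\rho>0$ let
\[
N(\rho)=\int_0^\infty\tr\big[K(\rho+s)^{-1}K(\rho+s)^{-1}\big]\,ds .
\]
This is the second derivative of $-H(\rho+tK)$ at $t=0$, and it is convex in $\rho$ by a theorem of Lieb~\cite{Lieb}. Put $J(t)=H(\sigma)-\frac12H(\sigma+tK)-\frac12H(\sigma-tK)$. Then $J(0)=J'(0)=0$, and for $0\le t<1$,
\[
J''(t)=\tfrac12N(\sigma+tK)+\tfrac12N(\sigma-tK)\ge N(\sigma).
\]
Thus $I(V;\bF)=J(1)\ge N(\sigma)/2$.

In an eigenbasis of $\sigma$, with eigenvalues $\lambda_j$, set
\[
m_{jk}=\frac{|K_{jk}|^2}{\sqrt{\lambda_j\lambda_k}},\qquad z_{jk}=\frac{\lambda_j+\lambda_k}{2\sqrt{\lambda_j\lambda_k}}\ge1 .
\]
Then $b=\sum m_{jk}$. Rescaling $s$ by $\sqrt{\lambda_j\lambda_k}$ in each term of $N(\sigma)$ gives $N(\sigma)=\sum m_{jk}L(z_{jk})$. Since $\sigma\pm K\ge0$, we can write $K=\sigma^{1/2}K_0\sigma^{1/2}$ with $K_0$ Hermitian and $\|K_0\|\le1$. Consequently
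\[
b\le\sum m_{jk}z_{jk}=\tr(K\sigma^{-1}K)=\tr(\sigma K_0^2)\le1 .
\]
As $L$ is convex and decreasing, Jensen's inequality gives
\[
N(\sigma)\ge b\,L\Big(\frac1b\sum m_{jk}z_{jk}\Big)\ge b\,L(1/b)=2\psi(b).\qedhere
\]
\end{proof}

\noindent
\textbf{Combining the two estimates:}
Fix $x$, and generate a random sign $V$ from $X$ with
\[
\E[V\,|\,X=x']=\frac{1[x'=x]-p(x)}{\max\{p(x),1-p(x)\}} .
\]
Then $V$ is uniform, and the states of $\bF$ given $V=\pm1$ are $\sigma\pm K$, where
\[
K=\frac{p(x)}{\max\{p(x),1-p(x)\}}\,(\sigma_x-\sigma).
\]
The coefficient is at least $\sqrt\mu$. Choose the $x$ that attains $\chi$. Data processing and Lemma~\ref{lem:psi} give $\mu\chi\le1$ and $I(X;\bF)\ge\psi(\mu\chi)$. In the same way $\mu\chi'\le1$ and $I(Y;\bE)\ge\psi(\mu\chi')$. Since $\psi$ is convex and increasing, \eqref{eq:nu} now yields
\[
I(X;\bF)+I(Y;\bE)\ge2\psi\Big(\mu\,\frac{\chi+\chi'}2\Big)\ge2\psi(\mu\nu(C)).
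\]
This completes the proof. \qed

\begin{remark}
If all $\sigma_x$ and $\sigma'_y$ commute with $\sigma$, then only $z_{jk}=1$ occurs. Since $L(1)=1$, the information of such a model is at least $\mu\nu(C)$, which is linear. So noncommuting conditional states are necessary for the nearly quadratic rate. This holds even for a binary input, where mutual information curves do not separate quantum registers from classical ones~\cite{BG,Stav}.
\end{remark}

\subsection{Proof of part (a) of Theorem~\ref{thm:chsh}}
For achievability take $s=1/2$ in \eqref{eq:angle}. Then $(-1)^{xy}\langle w_x,v_y\rangle=\|g_x\|$ for both values of $y$. By \eqref{eq:hint} the scheme produces exactly $C^\epsilon$ with $\epsilon=\sqrt{(1+t^2)/2}$, at rate $\kappa(t)$.

For the converse let $W_{xy}=(-1)^{xy}$ and consider any one-way model of any correlator $C$. The operators $G_x=(\mathsf B_0+(-1)^x\mathsf B_1)/2$ satisfy $G_0^2+G_1^2=I$. So there is a single observable $\Omega$, with spectrum in $[0,\pi/2]$, such that $|G_0|=\cos\Omega$ and $|G_1|=\sin\Omega$. Let $U$ be the result of measuring it, and let $T=\E[(-1)^X|\,U]$. By \eqref{eq:abs} and the Cauchy--Schwarz inequality,
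\[
\langle W,C\rangle\le\E\Big[\frac{1+T}2\cos U+\frac{1-T}2\sin U\Big]\le\E\sqrt{\frac{1+T^2}2}\le\sqrt{\frac{1+\E T^2}2}.
\]
On the other hand,
\[
I(X;\bF)\ge I(X;U)=\E\,\kappa(T)\ge\kappa\big(\sqrt{\E T^2}\big).
\]
Hence $I(X;\bF)\ge f(\langle W,C\rangle)$, where $f(\epsilon)=\kappa(\sqrt{2\epsilon^2-1})$ for $\epsilon\ge1/\sqrt2$ and $f(\epsilon)=0$ otherwise. The function $f$ is convex and continuous. By Lemma~\ref{lem:converse}, the cost $c$ of a one-way protocol satisfies
\begin{equation}\label{eq:f}
c\ge n\,f(\langle W,\bar C\rangle).
\end{equation}
Letting $\bar C\to C^\epsilon$ finishes the proof. \qed

\subsection{Proof of part (b) of Theorem~\ref{thm:chsh}}\label{sec:reply}
The lower bound is Theorem~\ref{thm:general}(b) with $\mu=1$ and $\nu=\sqrt2\,\delta$. For the upper bound we keep the usual optimal CHSH measurements and rotate the shared state slightly, in a direction that depends on both inputs. The gain is proportional to the amplitude of this rotation, while the cost is governed by its square.

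Let $\Phi^\pm=(\ket{00}\pm\ket{11})/\sqrt2$, and let $O(\alpha)=e^{i\alpha}|1\rangle\langle0|+e^{-i\alpha}|0\rangle\langle1|$. Alice will measure $\mathsf A_x=O(x\pi/2)$ and Bob will measure $\mathsf B_y=O(y\pi/2-\pi/4)$. With $s=(-1)^{x+y}$, the two angles add up to $\pi xy-s\pi/4$. In the state
\[
\phi_{xy}=\cos\theta\,\Phi^++is\sin\theta\,\Phi^-=\frac{e^{is\theta}\ket{00}+e^{-is\theta}\ket{11}}{\sqrt2},
\]
the expectation of $O(\alpha)\otimes O(\alpha')$ is $\cos(\alpha+\alpha'+2s\theta)$. Thus, for every real $\theta$,
\begin{equation}\label{eq:rot}
(-1)^{xy}\langle\phi_{xy}|\mathsf A_x\otimes\mathsf B_y|\phi_{xy}\rangle=\cos\Big(\frac\pi4-2\theta\Big)
=\frac{\cos^2\theta+2\cos\theta\sin\theta-\sin^2\theta}{\sqrt2}.
\end{equation}
So it is enough to distribute $\phi_{xy}$, which we do with the following single-copy scheme.

\medskip\noindent
\textbf{The message:}
Alice sends a qubit $\bM_1$ in the state $\cos\theta\ket0+i(-1)^x\sin\theta\ket1$. Its term in \eqref{eq:qic} is
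\[
H(\bM_1|X)+H(\bM_1|Y)=0+h(\sin^2\theta).
\]

\noindent
\textbf{The reply:}
Bob applies the isometry $\ket0\mapsto\Phi^+$, $\ket1\mapsto(-1)^y\Phi^-$, which produces $\phi_{xy}$. He sends the first qubit $\bM_2$ and keeps the second qubit $\mathbf S$. Each of these qubits is maximally mixed for all $x,y$, and $H(\bM_2\mathbf S|Y)=H(\bM_1|Y)$. The term of the reply is therefore
\[
H(\bM_2|X)+H(\bM_2\mathbf S|Y)-H(\mathbf S|Y)=\ln2+h(\sin^2\theta)-\ln2 .
\]

Lemma~\ref{lem:compress} gives $\Rtwo(C^\epsilon)\le2h(\sin^2\theta)$. Since $\theta=\delta/\sqrt2+O(\delta^2)$, this is $2\delta^2\ln(1/\delta)+O(\delta^2)$. By \eqref{eq:psi} the lower bound is at least $2\delta^2\ln(1/\delta)-\delta^2\ln2$. \qed

\section{Parallel games with little communication}\label{sec:games}
Our lower bounds hold for every $n$ and involve only $\bar C$, so they also limit the expected score in $n$ parallel games. An XOR game with independent questions is given by $p$, $q$ and a sign matrix $W$; it is won if $ab=W_{xy}$. Its entangled value is $\omega=(1+\beta(W))/2$. The \emph{surplus} of a protocol is its expected number of wins minus $n\omega$, that is,
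\[
\frac n2\big(\langle W,\bar C\rangle-\beta(W)\big).
\]

\begin{theorem}\label{thm:games}
\begin{enumerate}
\item[\rm(a)] In any XOR game with independent questions, and for any $n$, a one-way protocol that sends $\ell$ bits has surplus at most $\ell(\ln2)/2$. In the CHSH game its surplus is at most $\ell(\ln2)/\sqrt8$.
\item[\rm(b)] In the CHSH game, two messages of total length $6\lceil\log_2(n+1)\rceil$ bits achieve surplus $(\sqrt n-1)/\sqrt8$. To reach this surplus, a one-way protocol needs at least $(\sqrt n-1)/\ln2$ bits, and any protocol needs at least $(\frac12-o(1))\log_2n$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
The first bound in (a) follows from Theorem~\ref{thm:general}(a) and \eqref{eq:d}. The second follows from \eqref{eq:f}, because $f(1/\sqrt2+\delta)\ge\sqrt2\,\delta$. It implies the one-way bound in (b). A protocol that reaches the surplus in (b) has $\langle W,\bar C\rangle\ge(1+b)/\sqrt2$ with $b=n^{-1/2}-n^{-1}$, and so $\nu(\bar C)\ge b$. By Theorem~\ref{thm:general}(b) and \eqref{eq:psi}, its cost is at least $nb^2\ln(1/b)=(\frac12-o(1))\ln n$.

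It remains to give the protocol. It compares the two halves of many EPR pairs coherently with little communication, in the spirit of~\cite{Aharonov}. Let $k=\lceil\log_2(n+1)\rceil$, and regard $0,1,\dots,n$ as $k$-bit strings. For $z\in\{0,1\}^n$ let $S(z)=\bigoplus_{j:z_j=1}j$ be the Hamming syndrome. The parties start with $\Psi=(\Phi^+)^{\otimes n}$. In the Hadamard basis $\Psi=2^{-n/2}\sum_z\ket z\ket z$, and the Pauli operator $Z_j$ on Bob's $j$-th qubit flips his copy of $z_j$.
\begin{enumerate}
\item Alice computes $S(z)$ coherently into a new register. She also prepares an index register in the state
\[
\frac1{\sqrt2}\ket0+\frac i{\sqrt{2n}}\sum_{j=1}^n(-1)^{x_j}\ket j .
\]
She teleports both registers to Bob, using $4k$ bits.
\item Controlled on the index being $j\ge1$, Bob applies $(-1)^{y_j}Z_j$. In every branch, including $j=0$, his string $z'$ now satisfies $S(z)\oplus S(z')=j$. He adds this value to the index register, which resets it to $\ket0$.
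\item Bob teleports the syndrome register back, using $2k$ bits, and Alice uncomputes it.
\end{enumerate}
The $n$ pairs are left in the pure state
\[
\frac1{\sqrt2}\Psi+\frac i{\sqrt{2n}}\sum_{j=1}^n(-1)^{x_j+y_j}Z_j\Psi .
\]
Here $Z_j$ turns the $j$-th factor into $\Phi^-$. The reduced state of pair $j$ is therefore a mixture of $\Phi^+$, with weight $(n-1)/(2n)$, and the unnormalized vector
\[
\frac1{\sqrt2}\,\Phi^++\frac{i(-1)^{x_j+y_j}}{\sqrt{2n}}\,\Phi^- .
\]
The parties measure each pair as in Section~\ref{sec:reply}. By \eqref{eq:rot} the bias of each game is
\[
\frac1{\sqrt2}\Big(\frac{n-1}{2n}+\frac12+\frac1{\sqrt n}-\frac1{2n}\Big)=\frac1{\sqrt2}\Big(1+\frac1{\sqrt n}-\frac1n\Big),
\]
which gives the stated surplus.
\end{proof}

\section{Conclusion}
We studied the entanglement-assisted cost of correlations just outside the quantum set, for independent inputs and binary outputs with uniform marginals. For fixed input distributions and correlators bounded away from $\pm1$, the cost has order $d$ with one message and order $d^2\ln(1/d)$ with two or more. None of the converses uses a bound on the dimension of the auxiliary register.

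For CHSH-type correlations we found the whole one-way curve. We determined the interactive curve only to leading order at Tsirelson's bound, and its exact form is open. It would also be interesting to know what happens for correlated inputs or larger output alphabets, and whether the dependence on $\mu$ can be removed from Theorem~\ref{thm:general}(b).

\appendix
\vspace{.3in}
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proof of Lemmas~\ref{lem:converse} and~\ref{lem:compress}}\label{app:lemmas}

\noindent\textbf{Proof of Lemma~\ref{lem:converse}:}
We use the inequality $\sum_iI(X_i;\bF)\le I(X^n;\bF)$. It holds for independent $X_i$ by the chain rule and strong subadditivity.

Suppose first that the protocol is one-way. Let $\bF$ consist of the message $M$ and Bob's share $\mathbf S$ after Alice's measurement. No-signaling gives $I(X^n;\mathbf S)=0$, and so
\[
I(X^n;\bF)=I(X^n;M|\mathbf S)\le H(M)=c .
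\]
For coordinate $i$, let $\rho_{x,a}$ be the state of $\bF$ given $X_i=x$ and $A_i=a$, multiplied by $\Pr(A_i=a|X_i=x)$. Note that $Y^n$ is independent of $(X^n,A^n,\bF)$. Averaging Bob's measurement of $B_i$ over his other inputs thus gives Hermitian contractions $\mathsf B_y$ that reproduce $C^{(i)}$. To obtain $\mathsf B_y^2=I$, pad the states with a zero block and replace $\mathsf B_y$ by
\[
\begin{pmatrix}\mathsf B_y&(I-\mathsf B_y^2)^{1/2}\\(I-\mathsf B_y^2)^{1/2}&-\mathsf B_y\end{pmatrix}.
\]
This is a one-way model with information $I(X_i;\bF)$.

Now take a general protocol and run it coherently. Give Alice a purification of the shared state, and start the input registers in $\sum\sqrt{p(x^n)}\ket{x^n}$ and $\sum\sqrt{q(y^n)}\ket{y^n}$. Replace each local step by an isometry controlled by the party's input and by that party's copy of the earlier messages. Each message is written into two registers, one of which is sent, and afterwards both serve only as controls. The global state stays pure. Measuring the inputs, messages and outputs at the end reproduces the original distribution.

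Let $\bE$ and $\bF$ be everything held by Alice and by Bob at a given time. Define $I(X^n;\bF)$ by measuring Alice's input register alone. This quantity starts at zero. It is unchanged by the local isometries, and it does not increase when Bob sends a register. When he receives $M_t$, it increases by
\[
I(X^n;M_t|\bF)\le H(M_t|\bF)\le H(M_t|M_1\dots M_{t-1}).
\]
The first inequality holds because Alice keeps a copy of $M_t$, so $M_t$ is classical in the state of $X^nM_t\bF$. The second holds because $\bF$ contains the earlier messages. The symmetric statements hold for $I(Y^n;\bE)$. At the end, therefore,
\[
\sum_i\big[I(X_i;\bF)+I(Y_i;\bE)\big]\le I(X^n;\bF)+I(Y^n;\bE)\le H(M_1\dots M_r)=c .
\]
The final state, with the measurements of $(X_i,A_i)$ and $(Y_i,B_i)$, is a two-way model of $C^{(i)}$. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:compress}:}
We use the state redistribution theorem of Devetak and Yard~\cite{DY}. Take $n$ copies of a pure state on $\bE\bM\bF\bR$, where the sender holds $\bE\bM$, the receiver holds $\bF$, and entanglement is free. The theorem says that $\bM^n$ can be transferred by a single quantum message of any rate above $\frac12I(\bM;\bR|\bF)$, with an error in the global state that tends to zero in trace norm. With teleportation, a classical message of any rate above
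\[
I(\bM;\bR|\bF)=H(\bM|\bF)+H(\bM|\bE)
\]
is then enough. The equality uses the purity of the state.

Purify the inputs as $\sum_{x,y}\sqrt{p(x)q(y)}\ket x\ket y\ket{xy}_{\bR}$. Run $n$ copies of the scheme, and transfer each $\bM_t^n$ in this way. The number of messages is fixed, so the total error tends to zero. The parties never touch $\bR^n$, so measuring it at the end is equivalent to measuring it at the start, which gives them classical inputs. Multiplying each pair of outputs by a shared random sign now gives the required law, up to vanishing total variation. \qed

\section{Proof of part (c) of Theorem~\ref{thm:general}}\label{app:upper}
Let $Q\in\mQ$ attain $d=d(C)$. Then $|C_{xy}-Q_{xy}|\le\Delta:=d/p_0^2$ for all $x,y$. Choose $d_0$ so that $\Delta\le\eta/2$. It follows that $|Q_{xy}|\le1-\eta/2$.

\medskip\noindent
\textbf{One message:}
Put $\lambda=2\Delta/\eta\le1$. Then $C'=Q+(C-Q)/\lambda$ is a correlator, and $C=(1-\lambda)Q+\lambda C'$. The parties toss a shared coin. With probability $1-\lambda$ they produce $Q$, and Alice sends a blank. Otherwise she sends $x$ and outputs $1$, and Bob outputs a sign with mean $C'_{xy}$. For this scheme \eqref{eq:qic} equals $\lambda H(X)=O(d)$.

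\medskip\noindent
\textbf{Two messages:}
Realize $Q$ by a pure state $\phi$ on $\bM_2\mathbf S$ and observables $O_{xy}=\mathsf A_x\otimes\mathsf B_y$. Put
\[
r_{xy}=\sqrt{1-Q_{xy}^2}\ge\sqrt{\eta/2},\qquad\zeta_{xy}=(O_{xy}\phi-Q_{xy}\phi)/r_{xy}.
\]
Since $O_{xy}^2=I$, the vector $\zeta_{xy}$ is a unit vector orthogonal to $\phi$, and
\[
O_{xy}\phi=Q_{xy}\phi+r_{xy}\zeta_{xy},\qquad O_{xy}\zeta_{xy}=r_{xy}\phi-Q_{xy}\zeta_{xy}.
\]
Take real numbers $\alpha_{xy}$ with $|\alpha_{xy}|\le|\mathcal X|^{-1/2}$. For each $y$, the Gram matrix $\Gamma_y$ of the vectors $(\alpha_{xy}\zeta_{xy})_x$ has trace at most one, so $I-\Gamma_y\ge0$. In an extra register $\mathbf J$ choose vectors $(j_{xy})_x$ with Gram matrix $I-\Gamma_y$, all orthogonal to a fixed unit vector $\ket*$.

Alice sends a register $\bM_1$, with orthonormal basis labeled by $\mathcal X\cup\{*\}$, in the state $\cos\theta\ket*+\sin\theta\ket x$. Bob applies the isometry
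\[
\ket*\mapsto\phi\otimes\ket*,\qquad\ket x\mapsto\alpha_{xy}\zeta_{xy}\otimes\ket*+\phi\otimes j_{xy},
\]
and returns $\bM_2$. Measuring $O_{xy}$ then gives the correlator
\[
Q_{xy}+\alpha_{xy}r_{xy}\sin2\theta-2\alpha_{xy}^2Q_{xy}\sin^2\theta .
\]
Let $\theta=\Delta\sqrt{2|\mathcal X|/\eta}$. If $d_0$ is small enough, this expression is at least $Q_{xy}+\Delta$ at $\alpha_{xy}=|\mathcal X|^{-1/2}$, and at most $Q_{xy}-\Delta$ at $\alpha_{xy}=-|\mathcal X|^{-1/2}$. By continuity each $\alpha_{xy}$ can be chosen to give exactly $C_{xy}$.

It remains to bound \eqref{eq:qic}. Consider a mixture of $m$ pure states that all have overlap $\cos\theta$ with one fixed unit vector. Pinching with respect to that vector shows that its entropy is at most
\[
e_m=h(\sin^2\theta)+\sin^2\theta\,\ln m .
\]
The first message therefore contributes $H(\bM_1)\le e_{|\mathcal X|}$. For the second, we have $H(\bM_2\mathbf{SJ}|Y)=H(\bM_1)$. The state of $\bM_2\mathbf{SJ}$ is pure given both inputs, so $H(\mathbf{SJ}|Y)\ge H(\mathbf{SJ}|XY)=H(\bM_2|XY)$. Hence
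\[
H(\bM_2|X)+H(\bM_2|\mathbf{SJ}Y)\le H(\bM_1)+I(Y;\bM_2|X)\le H(\bM_1)+H(\bM_2\mathbf{SJ}|X)\le e_{|\mathcal X|}+e_{|\mathcal Y|}.
\]
The last step uses that all final states have overlap $\cos\theta$ with $\phi\otimes\ket*$. Since $\theta$ is a constant multiple of $d$, the total is $O(d^2\ln(1/d))$, and Lemma~\ref{lem:compress} completes the proof. \qed

\end{document}
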